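# Beyond the Flow Decomposition Barrier without Distances or Dynamic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldberg and Rao showed that a maximum flow in a directed network with $n$ vertices, $m$ arcs (none parallel), and integral capacities at most $U$ can be found in $O(\min(n^{2/3},m^{1/2})\,m\log(n^2/m)\log U)$ time. We give a short, self-contained proof. It needs no shortest path computations, no special arcs, and no dynamic trees; the algorithm uses only lists, stacks, and graph search. The proof gives the slightly stronger deterministic bound $O(\min(n^{2/3},m^{1/2})\,m\log U)$.

## 1. Introduction

The blocking flow method of Dinitz [1970] solves the maximum flow problem on unit capacity networks without parallel arcs in $O(\Lambda m)$ time, where $\Lambda$ is of order $\min(n^{2/3},m^{1/2})$. This was shown by Karzanov [1973] and by Even and Tarjan [1975]. Goldberg and Rao [1998] extended the result to integral capacities of at most $U$, with the bound $O(\Lambda m\log(n^2/m)\log U)$.

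Their algorithm gives length zero to arcs of large residual capacity and length one to the others. Since lengths change with the flow, one must prove that distances do not decrease and that a blocking flow increases the distance from the source to the sink. The second claim requires modifying the lengths of certain *special* arcs. Each iteration then calls the blocking flow algorithm of Goldberg and Tarjan [1990], which relies on the dynamic trees of Sleator and Tarjan [1983].

The closest earlier simplification known to us is that of Tarjan [2009]. It is driven by a single scaling parameter and classifies arcs as large, medium, or small, but it keeps binary lengths and exact distances. Haeupler and Tarjan [2007] improve the routing of flow inside strongly connected components.

Asymptotically faster algorithms are now known. For polynomially bounded capacities, these include almost-linear time algorithms [Chen et al. 2025; van den Brand et al. 2023; Li and Wice 2026], a randomized near-linear time algorithm [Wice 2026], and combinatorial algorithms that take about $n^2$ time [Bernstein et al. 2024; 2025]. They depend on much heavier tools, such as dynamic minimum-ratio data structures, congestion approximators, or expander hierarchies.

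In this paper we prove an $O(\Lambda m\log U)$ bound, for networks with integral capacities and no parallel arcs, by elementary means. The proof rests on two observations.

First, vertex labels need not be distances. After each blocking flow we add one to the labels on the source side of the blocked cut. Progress is then immediate, and there is just one invariant to check.

Second, we can ignore a downhill arc as long as its residual capacity times its label difference is small. The ignored arcs add little to an average level cut, and a blocking flow can saturate only a few of the others. With so few saturations, Dinitz's path-by-path procedure runs in linear time once it skips over stretches of large arcs, and stacks suffice for the skipping.

**Table I.** Ingredients of the two proofs.

| | Goldberg and Rao | This paper |
|---|---|---|
| Labels | distances under changing lengths | counters |
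| Progress | monotonicity of distances, special arcs | by construction |
| End of a phase | a small cut is detected | the source reaches a preset label |
| Blocking flows | cited; dynamic trees | proved in Lemma 5.1; stacks |
| Time per step | $O(m\log(n^2/m))$ | $O(m)$ |

Several ideas are borrowed. From Goldberg and Rao we keep the limit on the flow sent in one step, the contraction of strongly connected components, and the routing through two trees. We also keep the counting over level cuts, which goes back to Karzanov and to Even and Tarjan. Raising a set of vertices between blocking flows appears in the cost scaling method of Goldberg and Tarjan [1990]. The weighted push-relabel method of Bernstein et al. [2024] admits an arc only when its label difference reaches a given weight. Our weights are inversely proportional to residual capacities, like the lengths suggested in Section 8 of Goldberg and Rao [1998]; Li and Wice [2026] use a related reciprocal rule. Reusing fragments of earlier paths is an idea of Galil and Naamad [1980].

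Section 2 fixes notation. Section 3 defines admissible arcs, and Section 4 states the algorithm and its invariant. Section 5 implements one step in linear time. Section 6 proves the time bound, and Section 7 concludes.

## 2. Background

The input is a directed graph $G=(V,E)$ without loops or parallel arcs, a source $s$, a sink $t\ne s$, and integral capacities $u(a)\le U$. Logarithms in time bounds are taken to be at least one. Arithmetic on integers of $O(\log(nU))$ bits takes constant time.

We add any missing reverse arc $a^R$ with capacity zero, which at most doubles $m$. We may assume that no vertex is isolated, so $n\le m$. We round $U$ up to a power of eight, and we let $\Lambda$ be the least power of two that is at least $\min(n^{2/3},m^{1/2})$. Thus
$$n\le \Lambda^2\le 4m .$$

The *value* $|f|$ of a flow $f$ is the net flow into $t$. The *residual capacity* of an arc $a$ is $r(a)=u(a)-f(a)+f(a^R)$, which lies between $0$ and $2U$. By a *residual flow* we mean any $s$-$t$ flow $g$ that obeys the capacities $r$. It *saturates* $a$ if $g(a)=r(a)$. Augmenting $f$ by $g$ adds $|g|$ to $|f|$ and replaces $r(a)$ by $r(a)-g(a)+g(a^R)$.

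The *gap* is the maximum flow value minus $|f|$. If $s\in S$ and $t\notin S$, the gap is at most the total residual capacity of the arcs leaving $S$. If the gap is positive, an augmenting path can be found in $O(m)$ time [Ford and Fulkerson 1956]. The only other result we use is that strongly connected components can be found in linear time [Tarjan 1972].

## 3. Labels and Admissible Arcs

Fix positive integers $\Delta$ and $h\le\Lambda$, and let
$$\mu=\Delta h^2/m .$$
Every vertex $v$ has a nonnegative integer *label* $d(v)$, and $d(t)=0$. The *drop* of an arc $a=(v,w)$ is $\delta(a)=d(v)-d(w)$. We call $a$ a *level arc* if $\delta(a)=0$ and a *down arc* if $\delta(a)>0$. An arc $a$ is *admissible* if

- it is a level arc and $r(a)\ge 2\Delta$, or
- it is a down arc and $r(a)\,\delta(a)\ge\mu$.

The second rule limits the number of saturations.

**Lemma 3.1.** *Suppose $d(s)\le h$. A residual flow $g$ of value at most $\Delta$ that uses only admissible arcs saturates at most $m/h$ admissible down arcs.*

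*Proof.* By flow conservation, $\sum_a g(a)\delta(a)=|g|\,d(s)\le\Delta h$. No term of the sum is negative, and a saturated admissible down arc contributes at least $\mu$. So there are at most $\Delta h/\mu=m/h$ such arcs. □

## 4. Label Raising Algorithm

The algorithm repeats one operation, which we implement in Section 5.

**Lemma 4.1.** *Suppose that $d(s)<h$, and that $h=\Lambda$ or $\Delta>U$. In $O(m)$ time one can find an integral residual flow $g$ with $0\le|g|\le\Delta$ and a set $S\subseteq V-\{t\}$ such that*

(a) *$g$ is zero on inadmissible arcs and at most $2\Delta$ on every arc;*

(b) *every admissible arc leaving $S$ is a down arc saturated by $g$;*

(c) *$|g|=\Delta$ or $s\in S$.*

A *step* finds such a pair $g,S$, augments $f$ by $g$, and adds one to the label of every vertex in $S$. A *phase* sets all labels to zero and performs steps until $d(s)=h$. The whole algorithm is as follows.

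1. Set $f=0$, $h=1$, and $\Delta=U\Lambda^3$.
2. While $\Delta\ge1$, run a phase, then replace $h$ by $\min(2h,\Lambda)$ and $\Delta$ by $\Delta/8$.
3. Augment along residual $s$-$t$ paths until none is left.

In every phase $\Delta$ is an integer, and
$$h=\Lambda\qquad\text{or}\qquad \Delta=U(\Lambda/h)^3>U. \tag{1}$$
Thus Lemma 4.1 always applies. The short initial phases with $h<\Lambda$ serve only to obtain the factor $\log U$ instead of $\log(nU)$.

By (c), every step reduces the gap by $\Delta$ or raises the source. The next lemma shows that down arcs remain small as the labels rise.

**Lemma 4.2.** *At the start of a phase and after each of its steps, every down arc $a$ satisfies*
$$r(a)<4\Delta\qquad\text{and}\qquad r(a)\,(\delta(a)-1)<\mu .$$

*Proof.* At the start there are no down arcs. Consider a step, and use primes for values after it. We have $\delta'(a)\le\delta(a)+1$, with equality only if $a$ leaves $S$. Suppose $\delta'(a)>0$, so that $\delta(a)\ge0$.

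If $\delta(a)=0$, then $a$ leaves $S$ and is inadmissible by (b). Hence $r(a)<2\Delta$, and $r'(a)<4\Delta$ by (a). The second inequality holds because $\delta'(a)=1$.

If $\delta(a)>0$, then $a^R$ is inadmissible, so $r'(a)=r(a)-g(a)\le r(a)$. The first inequality is preserved, and so is the second if $a$ does not leave $S$. If $a$ leaves $S$, then by (b) either $r'(a)=0$ or $a$ is inadmissible. In the latter case $r'(a)(\delta'(a)-1)\le r(a)\delta(a)<\mu$. □

## 5. Implementation Details

We first show how to find a blocking flow when few arcs become saturated. Call an arc *finite* or *infinite* according to its capacity.

**Lemma 5.1.** *Let $H$ be an acyclic network with at most $n+1$ nodes and $m+1$ arcs, possibly parallel, whose capacities are positive integers or $\infty$. Suppose that every path from its source $\sigma$ to its sink $\tau\ne\sigma$ has at least one and at most $h$ finite arcs. Suppose also that all arcs are finite or that $h^2\ge n$.*

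*Then one can find an integral flow $g$ and a node set $X$, with $\sigma\in X$ and $\tau\notin X$, such that $g$ saturates every arc leaving $X$. The time is $O(m+kh)$, where $k$ is the number of arcs that $g$ saturates.*

*Proof.* Keep the outgoing arcs of each node in a doubly linked list, and call the first surviving one the node's *first arc*. Start with $g=0$ and repeat the following.

- *Prune.* While some node other than $\tau$ has no outgoing arc, delete it and its incoming arcs. If $\sigma$ has been deleted, stop.
- *Trace.* Follow first arcs from $\sigma$. Since $H$ is acyclic, this gives a path to $\tau$.
- *Send.* Add as much flow as possible, perhaps zero, along the path. Delete exactly one saturated arc of the path.

At most $k$ paths are traced. Let $X$ be the set of deleted nodes. An arc leaving $X$ was deleted although its head survives, so it was deleted by Send and is saturated. Pruning takes $O(m)$ time in total. If all arcs are finite, each path takes $O(h)$ time and we are done. So assume $h^2\ge n$. We speed up the same procedure by jumping over infinite arcs.

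*Fragments.* Divide the paths into *batches* of $h$ consecutive paths, the last batch possibly shorter. At the start of a batch, only $\sigma$ is marked. Any other node is marked when a path of the batch first reaches it, and the arc by which it is reached is its *tree arc*.

A surviving tree arc is still the first arc of its tail. So each node has at most one surviving tree arc entering it and at most one leaving it. These arcs therefore partition the surviving marked nodes into paths, which we call *strands*. Cutting the strands at their finite arcs gives shorter paths, which we call *fragments*.

Store each fragment as a stack with its last node on top, and let each marked node point to its stack. A newly marked node is pushed onto the stack of its predecessor if its tree arc is infinite, and starts a new stack otherwise. A marked node that is pruned has no outgoing arc, so it is on top of its stack, and we pop it. Send deletes a finite arc and changes no fragment. Each update takes constant time.

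*Tracing.* To trace a path, alternately *jump* to the top of the current stack and *cross* the first arc of that node, until $\tau$ is reached. A crossed arc is finite, or marks a new node, or is not a tree arc. There are at most $h$ arcs of the first kind per path, and at most $n$ of the second kind per batch.

The tail of an arc of the third kind is the last node of a strand. Every strand begins at $\sigma$ or at the head of an arc deleted by Send during this batch. So there are at most $h$ strands, and at most $h$ arcs of the third kind per path.

*Recording the flow.* All finite arcs of the path are crossed, so the crossed arcs determine the amount $x$ to send. Add $x$ to their flow. For each jump from $v$ to $w$, add $x$ to a counter at $w$ and subtract $x$ from a counter at $v$. All counters are zero at the start of a batch.

The tree arcs of the batch, deleted or not, form a tree rooted at $\sigma$, and every jump goes from a node to a descendant. Hence the flow that jumped over the tree arc of a node $z$ is the sum of the counters in the subtree of $z$. At the end of the batch we compute these sums, add them to $g$, and discard the marks and stacks, all in $O(n)$ time.

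Apart from pruning, we spend $O(h)$ time per path and $O(n)$ per batch. There are at most $k/h+1$ batches, so the total time is $O(m+kh+kn/h)=O(m+kh)$. □

*Proof of Lemma 4.1.* Find the strongly connected components of the graph of admissible arcs. Labels do not increase along admissible arcs, so they are constant on each component.

Form an acyclic network $H$ by contracting the components and keeping the admissible arcs between them. Give each down arc $a$ capacity $r(a)$ and each level arc capacity $\infty$. Add a source $\sigma$, with one arc of capacity $\Delta$ to the component of $s$. Let $\tau$ be the component of $t$.

A path from $\sigma$ to $\tau$ has at least one and at most $d(s)+1\le h$ finite arcs. If $h=\Lambda$, then $h^2\ge n$. If $\Delta>U$, then no level arc is admissible, so all arcs of $H$ are finite. Thus Lemma 5.1 gives a flow $g$ and a set $X$.

Let $S$ consist of the vertices whose components are in $X$. Then $t\notin S$. Property (b) holds because an infinite arc cannot be saturated. Property (c) holds because the arc out of $\sigma$ leaves $X$ unless $s\in S$.

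The flow $g$ is a sum of flows on simple paths of $H$, of total value at most $\Delta$. So at most $\Delta$ units pass through any arc or node of $H$. To extend $g$ to $G$, choose in each component a root, a spanning in-tree, and a spanning out-tree of admissible arcs. Send all flow entering the component to the root along the in-tree, and from the root to its points of exit along the out-tree. Here $|g|$ units count as entering at $s$ and as exiting at $t$.

The flows on these trees are subtree sums, so the extension takes $O(m)$ time. Each tree puts at most $\Delta$ units on an arc. Since admissible level arcs have residual capacity at least $2\Delta$, the result is a residual flow satisfying (a).

Finally, by Lemma 3.1, $g$ saturates $k\le m/h+1$ arcs of $H$, counting the arc out of $\sigma$. The time is therefore $O(m+kh)=O(m)$. □

*Remark.* Lemmas 3.1 and 5.1 do the work that Goldberg and Rao delegate to the blocking flow algorithm of Goldberg and Tarjan [1990]. A reader who grants that algorithm can skip both lemmas and let $X$ be the set of nodes reachable from $\sigma$ by unsaturated arcs. A step then takes $O(m\log(n^2/m))$ time, which gives the original bound.

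## 6. Time Bounds

We bound the gap at the end of a phase by averaging over the cuts defined by the labels.

**Lemma 6.1.** *At the end of a phase, the gap is at most $20h\Delta$.*

*Proof.* We have $d(s)=h$ and $d(t)=0$. So for $i=1,\dots,h$, the set $S_i=\{v:d(v)\ge i\}$ contains $s$ but not $t$. Let $p_i$ be the number of arcs of drop one leaving $S_i$. Let $q_i$ be the total residual capacity of the other arcs leaving $S_i$.

An arc of drop $\delta\ge2$ leaves at most $\delta\le2(\delta-1)$ of these sets. By Lemma 4.2,
$$\sum_i q_i\le 2\mu m=2\Delta h^2 .$$

Since $\sum_i p_i\le m$, the Cauchy–Schwarz inequality gives $\sum_i\sqrt{p_i}\le\sqrt{hm}\le\sqrt{\Lambda m}$. If $n_i$ vertices have label $i$, then also $\sqrt{p_i}\le\sqrt{n_in_{i-1}}\le(n_i+n_{i-1})/2$. Hence
$$\sum_i\sqrt{p_i}\le\min\bigl(n,\sqrt{\Lambda m}\,\bigr)\le\Lambda^{3/2}.$$

Fewer than half of the indices have $q_i>4h\Delta$, and fewer than half have $\sqrt{p_i}>2\Lambda^{3/2}/h$. Choose an index $i$ for which neither holds.

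Every down arc has residual capacity at most $4\Delta(h/\Lambda)^3$. For $h=\Lambda$ this is Lemma 4.2, and otherwise the expression equals $4U$ by (1). So the residual capacity leaving $S_i$ is at most
$$\frac{4\Lambda^3}{h^2}\cdot\frac{4\Delta h^3}{\Lambda^3}+4h\Delta=20h\Delta.\qquad\square$$

**Lemma 6.2.** *A phase has at most $161h$ steps.*

*Proof.* The gap at the start of the phase is at most $160h\Delta$. For the first phase this holds because the gap is at most $nU\le\Delta$. For a later phase it follows from Lemma 6.1, since the previous phase had parameters $8\Delta$ and at most $h$. Thus at most $160h$ steps have $|g|=\Delta$. By (c), every other step raises $d(s)$, which happens at most $h$ times. □

**Theorem 6.3.** *In a directed network with $n$ vertices, $m$ arcs, no parallel arcs, and integral capacities at most $U$, a maximum flow can be found deterministically in*
$$O\bigl(\min(n^{2/3},m^{1/2})\,m\log U\bigr)$$
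*time. In particular, it can be found in $O(\min(n^{2/3},m^{1/2})\,m\log(n^2/m)\log U)$ time.*

*Proof.* The values of $h$ in the phases with $h<\Lambda$ sum to less than $\Lambda$. The first phase with $h=\Lambda$ has $\Delta=U$, so there are $1+\log_8U$ phases with $h=\Lambda$. By Lemma 6.2 there are $O(\Lambda\log U)$ steps in all, and by Lemma 4.1 each takes $O(m)$ time.

The last phase has $\Delta=1$. It leaves an integral flow whose gap is at most $20\Lambda$, by Lemma 6.1. At most $20\Lambda$ augmenting paths, each found in $O(m)$ time, make this flow maximum. □

## 7. Concluding Remarks

The algorithm increases flow one path at a time, yet it is not subject to the $\Omega(nm)$ flow decomposition barrier. The reason is that it does not walk each path arc by arc. Flow on the skipped arcs is recorded in bulk, by subtree sums. No minimum over those arcs is ever needed, because a step cannot exceed their capacities. This is why stacks can take the place of dynamic trees.

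The contraction of strongly connected components remains from the original algorithm. We do not know whether it can be removed as well without making the proof longer.
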